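# A nearly linear time approximation scheme for robust PageRank in Euclidean, maximum and Orlicz norms

Claude

*Autonomous unpublished manuscript*

***Abstract*— The robust PageRank of Juditsky and Polyak minimizes $\|Ax-x\|_2+\varepsilon\|x\|_2$ over the simplex, where $A$ is a column-stochastic $N\times N$ matrix with $m$ nonzero entries. The known bounds for saddle point methods guarantee a constant approximation factor only after a number of matrix-vector products that grows as a power of $N$. We prove that the factor $1+\delta$ is reached by solving $O(\delta^{-2}\log^7R)$ linear systems of PageRank type, where $R=N\max\{\varepsilon,1/\varepsilon\}/\delta$. With known randomized solvers this takes $m\delta^{-2}\log^{O(1)}R$ expected real arithmetic operations, for every explicitly given $A$ and every $\varepsilon>0$. The same holds for the maximum norm. For any two Orlicz norms given by computable derivatives we obtain $m\delta^{-6}\log^{O(1)}R$ operations, where $R$ now also bounds the scaling of the norms. This covers all pairs of $\ell_p$-norms and all three convex models of Juditsky and Polyak.**

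## I. INTRODUCTION

We consider the robust ranking problem on the simplex $S_N=\{x\in\mathbb R^N: x\ge0,\ \sum_i x^{(i)}=1\}$,

$$f^*=\min_{x\in S_N}f(x),\qquad f(x)=\|Ax-x\|_{(1)}+\varepsilon\|x\|_{(2)}. \tag{1}$$

Here $A$ is a column-stochastic matrix with $m$ nonzero entries, and $\varepsilon>0$ measures the uncertainty in the links. Juditsky and Polyak [7] derived (1) for three pairs of norms, the main one being two Euclidean norms; see [16] for an extension of the model. Tremba and Nazin [17] attacked the Euclidean problem by saddle point mirror descent and proposed the maximum norm version for further study. Both papers seek a method for graphs of huge size. Ordinary PageRank is computable in nearly linear time [4], and the question is whether robust PageRank is.

The method of [17] has additive error $O((2+\varepsilon)\sqrt{\ln N/n})$ after $n$ steps. But in the Euclidean case $f^*$ can be as small as $\varepsilon/\sqrt N$, so this bound guarantees a constant factor only after about $N$ steps. Smoothing and mirror prox [12], [13] reduce the number to $\sqrt N$. Even the rate $n^{-3/2}$, recently attained for bilinear ball–simplex games [8], would leave $N^{1/3}$. Relative error bounds free of such factors are known for packing problems [11], [19] and for least squares with nonnegative data [6], but $A-I$ has entries of both signs. To our knowledge, no published algorithm approximates the Euclidean problem within a constant factor in nearly linear time.

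We give two results. Each produces $x\in S_N$ with $f(x)\le(1+\delta)f^*$, and neither assumes anything about degrees, reversibility or mixing.

- For two Euclidean norms or two maximum norms, the expected number of real arithmetic operations is $m\delta^{-2}$ times a polylogarithm of $N\max\{\varepsilon,1/\varepsilon\}/\delta$ (Theorem 2).
- For two Orlicz norms given by computable derivatives, it is $m\delta^{-6}$ times a polylogarithm that also involves the scaling of the norms (Theorem 3).

The positive and negative parts of $x-Ax$ describe where a random surfer starts and where the surfer stops. Thus (1) is a packing problem over exponentially many stopping rules. Fast packing algorithms [11], [19] rely on the set of profitable variables shrinking as prices rise. That property fails here, since a higher price for stopping at one page sends surfers on to pages they did not reach before. We recover it by applying the packing argument to the *dual* variables, which move along the transposed matrix. This gives a logarithmic approximation for separable convex costs (Theorem 1), which outer iterations improve to $1+\delta$.

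Section II collects the tools, and Section III describes the basic algorithm. Section IV applies it to (1) and discusses complexity and examples. Proofs and open questions follow.

## II. PRELIMINARIES

Coordinates are written $v^{(i)}$, and $\mathbf 1$ is the all-ones vector. Inequalities, minima, quotients and $v_\pm=\max\{\pm v,0\}$ are taken coordinatewise. The vector $v|_J$ equals $v$ on $J$ and zero elsewhere. We assume $N\ge2$ and count exact real operations, including elementary functions.

For $0<\sigma<1$ put

$$M=I-(1-\sigma)A,\qquad H=N/\sigma .$$

The off-diagonal entries of $M$ are nonpositive. Also $M^T\mathbf 1=\sigma\mathbf 1$, $\|Mv\|_1\le2\|v\|_1$ and $\|M^Tv\|_\infty\le2\|v\|_\infty$.

### A. PageRank solves

Let $B$ be either $M+\Lambda$, with $\Lambda$ nonnegative and diagonal, or a principal submatrix of $M^T$. In both cases $B^{-1}\ge0$. Given $h\ge0$ and $\eta>0$, a *solve* finds $v$ with

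$$h\le Bv\le h+\eta\mathbf 1. \tag{2}$$

Necessarily $v\ge0$. Up to scaling and transposition, this is a personalized PageRank equation with page-dependent damping. We call $\|h\|_\infty/\eta$ the *precision* of the solve.

We use the following result, which is Theorem 2 of [2] implemented with the solver of [4]. Let $P\ge0$ be a square matrix of order at most $N$, with at most $m$ nonzero entries and spectral radius below one. Let the row and column sums of $(I-P)^{-1}$ be at most $C$. Then, for $0<\xi<1$, a randomized algorithm finds $v$ with $\|(I-P)v-h\|_2\le\xi\|h\|_2$, with probability at least $1/2$, in $(m+N)\log^{O(1)}(NC/\xi)$ operations.

After column scaling, our matrices $B$ have this form with $C=H$. Apply the algorithm to $h+\frac\eta2\mathbf 1$, check (2), and repeat if necessary. If $N$, $1/\sigma$ and the precision are at most $Q^{O(1)}$, a solve therefore costs $m\log^{O(1)}Q$ expected operations.

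### B. Flows

A *flow* is an element of the convex cone

$$K=\{\ell=(a,b,x)\in\mathbb R^{3N}_+:\ Mx=a-b\},$$

and its *mass* is $\mu(\ell)=\mathbf 1^Tx$. This is the conservation equation of a stopped random walk, cf. [10]: $a$, $b$ and $x$ count the starts, stops and departures at each page.

For $x\ge0$, the least flow with third component $x$ is $\ell(x)=((Mx)_+,(Mx)_-,x)$. If $x\in S_N$, then $\ell(x)\le\mathbf 1$ and $\|\ell(x)\|_1\le3$.

### C. Least solutions

For $w\in\mathbb R^N$, the map $x\mapsto(w+(1-\sigma)Ax)_+$ is monotone and is a contraction in $\ell_1$. Denote its fixed point by $X(w)$. Then $MX(w)$ equals $w$ on the support of $X(w)$, and

$$w\le MX(w)\le w_+,\qquad \|X(w)\|_1\le\|w_+\|_1/\sigma . \tag{3}$$

Starting from any $x\ge0$ with $Mx\ge w$, the iterates of the map decrease. Hence $X(w)$ is the least such $x$, and it is nondecreasing in $w$. This is the classical least solution of an obstacle problem [5], known also as the odometer of a divisible sandpile [9].

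*Lemma 1:* Given $w$ and $\eta>0$, a vector $\hat x\ge0$ with $X(w)-\eta\mathbf 1\le\hat x\le X(w)$ can be found by $O\big(\log H\cdot\log(2+\|w_+\|_1/(\sigma\eta))\big)$ solves of precision $O(NH)$. □

For symmetric matrices, fast algorithms for this problem are given in [3], [18]. We need the nonsymmetric case as a tool and include a short proof, based on iterative reweighting.

## III. DUAL DOUBLING ALGORITHM

### A. Separable costs

Let $e$ run over the $3N$ coordinates of a flow. We consider maximizing

$$F(\ell)=\mu(\ell)-\Phi(\ell),\qquad \Phi(\ell)=\sum_e\varphi_e(\ell^{(e)}),\qquad \ell\in K .$$

Fix $Q\ge\max\{3,N,1/\sigma\}$ and put $\Gamma=40\ln Q$. The costs are called *admissible* if every $\varphi_e:\mathbb R_+\to\mathbb R_+$

- is convex, vanishes at zero, and has slope at most $Q$ on $[0,2H]$;
- consists of at most $Q$ linear or quadratic pieces, given by a sorted table.

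Put $H_e=1$ for the coordinates of $a$, and $H_e=H$ for those of $b$ and $x$. Define

$$\varphi_e^*(t)=\max_{0\le s\le H_e}\big(st-\varphi_e(s)\big),$$

and let $\psi_e(t)$ be the least maximizer. The function $\varphi_e^*$ is convex and nondecreasing, and it vanishes for $t\le0$. The function $\psi_e$ is a nondecreasing subgradient of $\varphi_e^*$. Moreover,

$$\varphi_e^*(t)\ge t-Q,\qquad \psi_e(t)=H_e\ \text{ for }t>Q, \tag{4}$$

and, by convexity of $\varphi_e$,

$$st-\varphi_e(s)\ge\alpha\,\varphi_e^*(t)\ge0\quad\text{if } s=\alpha\psi_e(t),\ \ 0\le\alpha\le1. \tag{5}$$

Binary search evaluates $\varphi_e^*$, $\psi_e$ and the inverse of $\varphi_e^*$ on positive values in $O(\log Q)$ operations. We write $\varphi_{a,i},\varphi_{b,i},\varphi_{x,i}$ for the three costs at page $i$, and $\psi_a,\psi_b,\psi_x$ for the corresponding coordinatewise maps.

For a dual vector $y\in\mathbb R^N$ put $z=\mathbf 1-M^Ty$ and

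$$E(y)=\sum_i\varphi^*_{a,i}(y^{(i)}),\qquad G(y)=\sum_i\big(\varphi^*_{b,i}(-y^{(i)})+\varphi^*_{x,i}(z^{(i)})\big).$$

Every flow satisfies $\mu(\ell)=y^Ta-y^Tb+z^Tx$. Therefore

$$F(\ell)\le E(y)+G(y)\quad\text{for all flows }\ell\le\mathbf 1. \tag{6}$$

### B. Logarithmic approximation: Algorithm 1

The input is a level $\tau\in[1/Q,1]$. We start from a large $y$ with $G(y)=0$ and lower it in stages. Each stage either finds a good flow, or reduces $E$ by a constant factor while adding at most $\tau$ to $G$. Put $\xi=Q^{-7}$ and $\eta=Q^{-21}$.

1) Set $y=\mathbf 1/\sigma$.

2) Put $E=E(y)$. If $E\le\tau$, answer "no" and stop. Otherwise begin a stage, with $z=\mathbf 1-M^Ty$ and $E_i=\varphi_{a,i}^*(y^{(i)})$. If $E_i>0$, define $\Delta^{(i)}>0$ and $\bar a^{(i)}$ by
$$\varphi^*_{a,i}(y^{(i)}-\Delta^{(i)})=\frac{E_i}2,\qquad \bar a^{(i)}=\frac\tau E\,\psi_{a,i}(y^{(i)}-\Delta^{(i)}). \tag{7}$$
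If $E_i=0$, put $\Delta^{(i)}=\bar a^{(i)}=0$. Set $\nu_0=\xi\mathbf 1$ and $D_0=(\xi/\sigma)\mathbf 1$.

3) For $t=0,1,\dots$ put
$$I_t=\{i:D_t^{(i)}<\Delta^{(i)}\},\qquad a_t=\bar a|_{I_t},\qquad u_t=\psi_b(D_t-y).$$
Compute $\hat x_t$ by Lemma 1 for $w=a_t-u_t$. Let $x_t=\min\{\hat x_0,\dots,\hat x_t\}$, let $\Omega_t$ be its support, and let
$$J_t=\{i:\ x_t^{(i)}>\psi_{x,i}(z^{(i)}+\nu_t^{(i)})\}\subseteq\Omega_t .$$
If $J_t$ is empty, put $T=t$ and go to step 4. Otherwise use one solve to find $d_t\ge0$, supported in $\Omega_t$, such that $\lambda_t=(M^Td_t)|_{\Omega_t}$ satisfies
$$\nu_t|_{J_t}\le\lambda_t\le\nu_t|_{J_t}+\eta\mathbf 1. \tag{8}$$
Set $D_{t+1}=D_t+d_t$ and $\nu_{t+1}=\nu_t+\lambda_t$.

4) If $\sum_{i\in I_T}E_i\ge E/2$, output $\ell(x_T)$. Otherwise replace $y$ by $y-D_T/3$ and return to step 2.

In step 3, surfers start according to $a_t$, and page $i$ absorbs at most $u_t^{(i)}$ of them. The toll $\nu_t$ is doubled on the overloaded pages $J_t$. The vector $D_t$ carries these tolls back to the pages upstream, which then absorb more surfers or cease to start them.

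*Theorem 1 (separable costs):* For admissible costs and $1/Q\le\tau\le1$, Algorithm 1 terminates after $O(\log^4Q)$ solves of precision $Q^{O(1)}$. If it outputs a flow $\ell$, then

$$F(\ell)\ge\tau/8,\qquad \mu(\ell)\le H.$$

If it answers "no", then $F(\ell)\le\Gamma\tau$ for all flows $\ell\le\mathbf 1$. □

The proofs of this and the other statements are deferred to Section V.

## IV. APPLICATION TO THE ROBUST PAGERANK

Let $0<\delta\le1/10$, and let $R\ge\max\{N,1/\delta\}$ be such that, for all $v$,

$$\|v\|_{(1)}\le R\|v\|_1,\qquad \|v\|_1/R\le\varepsilon\|v\|_{(2)}\le R\|v\|_1. \tag{9}$$

Take $\sigma=\delta/R^2$ and $Q=R^c$, where $c$ is a sufficiently large absolute constant. Define

$$g(x)=\|Mx\|_{(1)}+\varepsilon\|x\|_{(2)},\qquad g^*=\min_{S_N}g .$$

On the simplex, $|g-f|\le\sigma R\le\delta f$ and $1/R\le g\le3R$.

A *test* at level $\theta\in[1/R,8R]$ is a procedure that either fails or returns $x\in S_N$ with $g(x)\le(1+\delta)\theta$. It must not fail when

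$$g^*\le(1-6\delta)\theta. \tag{10}$$

Condition (10) is true at $\theta=8R$ and false at $\theta=1/R$. Hence bisection on $\ln\theta$, with $O(\log R)$ tests, gives

$$g(x)\le\frac{(1+\delta)^2}{1-6\delta}\,g^*,$$

and so $f(x)\le(1+O(\delta))f^*$. Dividing $\delta$ by an absolute constant at the outset, and enlarging $R$ accordingly, gives the factor $1+\delta$.

It remains to construct tests. Let $W$ be the diagonal matrix with $W_e=1/\theta$ on the block $(a,b)$ and $W_e=\varepsilon/\theta$ on the block $x$. To *return a flow* $L$ means to return its third component divided by $\mu(L)$.

### A. Euclidean and maximum norms: Algorithm 2

Let both norms in (1) be $\|\cdot\|_p$ with $p\in\{2,\infty\}$. The maximizing player runs mirror descent in dual averaging form, as in [14], [17]. The minimizing player replies with Algorithm 1, in the manner of oracle-based packing methods [15].

Put $\tau=\delta/\Gamma$ and $n=\lceil32\Gamma\delta^{-2}\ln(2N)\rceil$. Define the penalty $P(v)=\delta v^2/2$ for $p=2$, and $P(v)=H(v-1)_+$ for $p=\infty$.

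1) Set $L_0=0$.

2) For $k=0,\dots,n-1$, compute the prices $\pi_k$ separately on each of the two blocks $\zeta$ of $\delta WL_k$:
$$\pi_k=\frac{\zeta}{\max\{1,\|\zeta\|_2\}}\quad(p=2),\qquad \pi_k^{(e)}=\frac{\exp(\zeta^{(e)}/2)}{\sum_{e'}\exp(\zeta^{(e')}/2)}\quad(p=\infty).$$
Run Algorithm 1 with the costs $\varphi_e(s)=\pi_k^{(e)}W_es+P(W_es)$. If it answers "no", fail. If it outputs $\ell_k$, set $L_{k+1}=L_k+\ell_k$.

3) Return $L_n$.

*Theorem 2 (Euclidean and maximum norms):* Let $A$ be column-stochastic, $\varepsilon>0$ and $0<\delta\le1/10$. Let both norms in (1) be Euclidean, or both be the maximum norm, and put $R=N\max\{\varepsilon,1/\varepsilon\}/\delta$. Then Algorithm 2 is a test. Consequently, a point $x\in S_N$ with $f(x)\le(1+\delta)f^*$ is found by $O(\delta^{-2}\log^7R)$ solves, and in

$$m\,\delta^{-2}\log^{O(1)}R$$

expected operations. □

### B. Orlicz norms: Algorithm 3

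By an *Orlicz norm* we mean a norm of the form

$$\|v\|=\inf_{\rho>0}\Big(\rho+\rho\sum_i\omega_i(|v^{(i)}|/\rho)\Big), \tag{11}$$

where the functions $\omega_i:\mathbb R_+\to\mathbb R_+$ are convex and vanish at zero. They may depend on $i$. The table gives examples in terms of the right derivatives, with weights $c_i>0$.

| Norm | $\omega_i'(s)$ |
|---|---|
| $\ell_1$ | $1$ |
| $\ell_p$, $1<p<\infty$ | $\min\{1,((1-1/p)s)^{p-1}\}$ |
| $\ell_\infty$ | $0$ for $s<1$, and $1$ for $s\ge1$ |
| $\min_{v=u+w}(\Vert u\Vert_\infty+\sum_ic_i\vert w^{(i)}\vert)$ | $0$ for $s<1$, and $c_i$ for $s\ge1$ |
| $\min_{v=u+w}(\Vert u\Vert_2+\sum_ic_i\vert w^{(i)}\vert)$ | $\min\{s/2,c_i\}$ |

For $\ell_p$ the infimum in (11) is attained at $\rho=(1-1/p)\|v\|_p$. The last two rows are the norms $g_1$ and $g_2$ of [7]. The class is closed under positive rescaling of coordinates.

Let the two norms in (1) be given by functions $\omega_{1,i}$ and $\omega_{2,i}$. We assume that an evaluation of $\omega_{j,i}'$ costs $O(1)$ operations and that

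$$\omega_{1,i}'\le R,\qquad \varepsilon\,\omega_{2,i}'\le R,\qquad \varepsilon\|v\|_{(2)}\ge\|v\|_1/R\ \text{ for all }v. \tag{12}$$

These conditions imply (9).

The next algorithm repeatedly shrinks the current flow and solves a residual problem roughly, in the spirit of iterative refinement [1]. Its parameters are

$$q=\Big\lceil\frac6\delta\ln\frac{6R^2}\delta\Big\rceil,\quad \beta=\frac{\delta^2}{120q\Gamma},\quad r=1+\beta,\quad \kappa=\frac{\beta\delta}{60\Gamma},\quad\tau=24\kappa .$$

Define knots $s_{-1}=0$ and $s_k=r^k\delta/(6NR^2)$ for $0\le k\le\bar k$, where $\bar k$ is the first index with $s_{\bar k}\ge3$.

Perform the following steps for every pair $\rho_1,\rho_2$ of positive integer multiples of $\delta$ with $\rho=\rho_1+\rho_2\le1$. Fail if no pair returns a flow.

1) For a coordinate $e$ at page $i$ put $\varphi_e^0(s)=\rho_j\,\omega_{j,i}(W_es/\rho_j)$, where $j=1$ on the block $(a,b)$ and $j=2$ on the block $x$. Compute
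$$\gamma_{\bar k+1}=R^2,\qquad \gamma_k=\max\{(\varphi_e^0)'(s_k),\,r^{-q}\gamma_{k+1}\},\quad k=\bar k,\dots,0. \tag{13}$$
Let $\varphi_e$ be the continuous function with $\varphi_e(0)=0$, slope $\gamma_k$ on $[s_{k-1},s_k)$, and slope $R^2$ beyond $s_{\bar k}$. These costs define $\Phi$ and $F$. Set $L=0$.

2) Repeat the following $\lceil1/\kappa\rceil+1$ times. If
$$\rho+\Phi(L)\le(1+\delta)\mu(L), \tag{14}$$
return $L$. Otherwise run Algorithm 1 with the shifted costs $s\mapsto\varphi_e(L^{(e)}/r+s)-\varphi_e(L^{(e)}/r)$. Replace $L$ by the flow with the largest value of $F$ among $rL$, $L/r$ and, if a flow $\ell$ was output, $L/r+\ell$.

*Theorem 3 (Orlicz norms):* Let $A$ be column-stochastic, $\varepsilon>0$ and $0<\delta\le1/10$. Let the norms in (1) be Orlicz norms with derivatives computable in $O(1)$ operations, and let $R\ge\max\{N,1/\delta\}$ be a given number satisfying (12). Then Algorithm 3 is a test. Consequently, a point $x\in S_N$ with $f(x)\le(1+\delta)f^*$ is found by $O(\delta^{-6}\log^8R)$ solves, and in $m\,\delta^{-6}\log^{O(1)}R$ expected operations. □

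### C. Calculation complexity

The reductions are deterministic. Randomness enters only through the solves, whose results are checked, so the output is always correct.

The table compares the bounds for relative error $\delta$ in the Euclidean problem with $\varepsilon=1$. Additive bounds are converted using $f^*\ge N^{-1/2}$, which is an equality for doubly stochastic $A$. Logarithmic factors are omitted.

| Method | Operations |
|---|---|
| Deterministic saddle point mirror descent [17] | $mN\delta^{-2}$ |
| Mirror prox, smoothing [12], [13] | $mN^{1/2}\delta^{-1}$ |
| Rate of [8], counting matrix-vector products only | $mN^{1/3}\delta^{-2/3}$ |
| Theorem 2 | $m\delta^{-2}$ |

The earlier bounds remain better when $\delta$ is smaller than a suitable negative power of $N$. They also need only products with $A$ and $A^T$, whereas our solves read the entries of $A$.

### D. Examples

*Tuning the damping factor does not suffice.* Let $N$ be even and $\varepsilon=1$. Let each of the first $N/2$ pages link to itself, and let all other pages link to page $N$. The uniform distribution on the first half shows that $f^*\le\sqrt{2/N}$ in the Euclidean problem.

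Put $u=\mathbf 1/N$. Since $A^2=A$, PageRank with uniform teleportation and any damping factor has the form $x=(1-t)u+tAu$ with $0\le t\le1$. So does every iterate of the averaged power method of [7]. The last coordinate alone gives

$$f(x)\ge(1-t)\Big(\frac12-\frac1N\Big)+\frac t2\ge\frac12-\frac1N .$$

These vectors miss the optimum by a factor of order $\sqrt N$.

*The class in Theorem 3 contains matrix games.* After a shift and a scaling, a matrix game is $\min_{x'\in S_k}\|Cx'\|_\infty$, where $C\ge0$ has column sums at most one. Let page $j\le k$ link to page $k+i$ with probability $C^{(i,j)}$, and to itself otherwise. Let the pages $k+i$ be absorbing. Take $\varepsilon=1$, a weighted maximum norm first and a weighted $\ell_1$-norm second, both with weights $\delta$ on the first $k$ pages and $1$ on the rest. For $x=(x',x'')\in S_N$,

$$0\le f(x)-\|Cx'\|_\infty-\|x''\|_1\le2\delta .$$

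Moving the mass of $x''$ to any pure strategy gives a mixed strategy of value at most $f(x)$. So a $(1+\delta)$-approximation solves the game with error $O(\delta)$. A version of Theorem 3 polylogarithmic in $1/\delta$ would therefore solve every matrix game to high accuracy in time nearly linear in the size of its matrix.

## V. PROOFS

We first prove the lemma on least solutions, then Theorem 1, and then its two applications.

*Proof of Lemma 1:* Put $a=w_+$, $u=w_-$ and $c_k=2^{-k}\|a\|_1$. We may assume $c_0>0$, since otherwise $X(w)=0$. We show how $O(\log H)$ solves give a vector $v$ with

$$0\le v\le X(w),\qquad \|(w-Mv)_+\|_1\le\tfrac34\|w_+\|_1. \tag{15}$$

Starting with $\Lambda_0=0$, compute $v_k>0$ and $\Lambda_{k+1}$ from

$$a+c_{k+1}\mathbf 1\le(M+\Lambda_k)v_k\le a+c_k\mathbf 1,\qquad \Lambda_{k+1}=\operatorname{diag}(2u/v_k).$$

If $\Lambda_{k+1}\ge\Lambda_k$, then

$$(M+\Lambda_{k+1})v_k\ge a+c_{k+1}\mathbf 1\ge(M+\Lambda_{k+1})v_{k+1}.$$

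This gives $v_{k+1}\le v_k$, and hence $\Lambda_{k+2}\ge\Lambda_{k+1}$. By induction the sequence $v_k$ is nonincreasing.

Next we claim that $v_k\le V_k$, where $V_k=X(w)+2c_kM^{-1}\mathbf 1$. This holds for $k=0$ because $a\le c_0\mathbf 1$. If it holds for $k$, then $V_{k+1}\ge V_k/2\ge v_k/2$, so $\Lambda_{k+1}V_{k+1}\ge u$. Therefore

$$(M+\Lambda_{k+1})V_{k+1}\ge w+2c_{k+1}\mathbf 1+u\ge(M+\Lambda_{k+1})v_{k+1},$$

which proves the claim for $k+1$.

Stop at the first $k$ with $c_k\le c_0/(20NH)$, and put $v=(v_k-2c_kH\mathbf 1)_+$. All solves up to this point have precision $O(NH)$. Since $M^{-1}\mathbf 1\le H\mathbf 1$, we have $v\le X(w)$.

The vector $b=\Lambda_kv_k$ satisfies $b\le2u$, because $v_k\le v_{k-1}$. It also satisfies $\|b\|_1\le c_0+Nc_k$, because $\mathbf 1^TMv_k\ge0$. Thus $w-Mv_k\le b-u\le b/2$, and

$$\|(w-Mv)_+\|_1\le\tfrac12(c_0+Nc_k)+4NHc_k\le\tfrac34c_0 .$$

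This proves (15).

Finally, $X(w)=v+X(w-Mv)$. Indeed, $X(w)-v$ is a nonnegative solution of $Mx\ge w-Mv$, and $v+X(w-Mv)$ is a nonnegative solution of $Mx\ge w$, so minimality gives both inequalities. Repeat the construction with $w-Mv$ in place of $w$, and add up the vectors $v$. By (3), after $j$ passes the remainder has $\ell_1$-norm at most $(3/4)^j\|w_+\|_1/\sigma$. ■

*Proof of Theorem 1:* Consider a stage that begins with $y\le\mathbf 1/\sigma$ and $G(y)\le\Gamma$. By (4), $-y^{(i)}\le Q+\Gamma\le16Q$. Hence $\|y\|_\infty\le16Q$ and $\|z\|_\infty\le33Q$.

*Monotonicity.* The vectors $D_t$ and $\nu_t$ are nondecreasing in $t$. So $a_t-u_t$ and $x_t^*=X(a_t-u_t)$ are nonincreasing, and

$$x_t^*-\eta\mathbf 1\le x_t\le x_t^*. \tag{16}$$

Since $x_t$ is nonincreasing, the sets $\Omega_t$ and $J_t$ shrink. Since $\bar a\le\mathbf 1$, (3) gives $\|x_t\|_1\le H$.

We have $M^TD_0=\nu_0$. The vector $M^Td_t$ equals $\lambda_t$ on $\Omega_t$ and is nonpositive elsewhere. By induction,

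$$M^TD_t\le\nu_t,\quad\text{with equality on }\Omega_t. \tag{17}$$

As $\eta\le\xi$, (8) gives $\lambda_t\le2\nu_t$. Let $B$ be the principal submatrix of $M^T$ on $\Omega_t$. For the restrictions of our vectors to $\Omega_t$, (17) and the signs of $M$ give $BD_t\ge\nu_t\ge Bd_t/2$. Since $B^{-1}\ge0$, we get $d_t\le2D_t$. Thus

$$D_{t+1}\le3D_t,\qquad \nu_{t+1}\le3\nu_t. \tag{18}$$

*Length of the stage.* If $i\in J_t$, then $i$ belongs to all earlier sets $J_s$, so $\nu_t^{(i)}\ge2^t\xi$. Also $\psi_{x,i}(z^{(i)}+\nu_t^{(i)})<x_t^{(i)}\le H$, so (4) gives $z^{(i)}+\nu_t^{(i)}\le Q$. Consequently $2^t\xi\le34Q$, and

$$T\le\log_2(68Q^8)\le12\log_2Q .$$

By (18), all entries of $D_T$ are at most $3^T\xi/\sigma\le Q^{14}$.

*Increase of $G$.* Put $y'=y-D_T/3$. By (17), $\mathbf 1-M^Ty'\le z+\nu_T/3$. Hence $G(y')\le G_T$, where

$$G_t=\sum_i\Big(\varphi^*_{b,i}(-y^{(i)}+D_t^{(i)}/3)+\varphi^*_{x,i}(z^{(i)}+\nu_t^{(i)}/3)\Big).$$

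The functions $\varphi_e^*$ have slope at most $H$, so $G_0-G(y)\le Q^4\xi\le\tau/4$. The subgradient inequality, the monotonicity of $\psi_e$ and (18) give

$$3(G_{t+1}-G_t)\le u_t^Td_t+\psi_x(z+\nu_t)^T\lambda_t. \tag{19}$$

The vector $d_t$ is supported where $x_t^*>0$, and there $Mx_t^*=a_t-u_t$. By (16),

$$(a_t-u_t)^Td_t=(x_t^*)^TM^Td_t\ge x_t^T\lambda_t-2\eta Q^{15}.$$

On $J_t$ we have $x_t>\psi_x(z+\nu_t)$. Off $J_t$ the entries of $\lambda_t$ are at most $\eta$. Therefore

$$x_t^T\lambda_t\ge\psi_x(z+\nu_t)^T\lambda_t-NH\eta .$$

So the right side of (19) is at most $a_t^Td_t+3\eta Q^{15}$.

Page $i$ contributes to $a_t^Td_t$ only while $D_t^{(i)}<\Delta^{(i)}$. By (18), the increments $d_t^{(i)}$ in these rounds sum to at most $3\Delta^{(i)}$. The subgradient inequality applied to (7) gives $\bar a^{(i)}\Delta^{(i)}\le\tau E_i/(2E)$. Hence $\sum_{t<T}a_t^Td_t\le3\tau/2$. Summing (19), and using $T\le Q^3$, we obtain

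$$G(y')-G(y)\le\tau/4+\tau/2+T\eta Q^{15}\le\tau. \tag{20}$$

*Decrease of $E$.* Suppose that the stage does not output a flow. Then the pages outside $I_T$ carry more than half of $E$. For each of them $D_T^{(i)}\ge\Delta^{(i)}$, so convexity and (7) give

$$\varphi_{a,i}^*(y'^{(i)})\le\varphi_{a,i}^*(y^{(i)}-\Delta^{(i)}/3)\le\tfrac23E_i+\tfrac16E_i=\tfrac56E_i .$$

The other terms of $E$ do not increase. Thus

$$E(y')\le\tfrac{11}{12}E(y). \tag{21}$$

*The output.* Suppose now that the stage outputs $\ell(x)$, where $x=x_T$. Put $b=a_T-Mx_T^*$. By (3), $0\le b\le u_T$. By (16),

$$Mx=a_T-b+h,\qquad \|h\|_1\le2N\eta .$$

Hence $\ell(x)\le(a_T+h_+,\,b+h_-,\,x)$, and

$$\Phi(\ell(x))\le\Phi(a_T,b,x)+2NQ\eta .$$

The equality in (17) gives $\nu_T^Tx=D_T^TMx$. Together with $\mathbf 1=z+M^Ty$ it yields

$$\mathbf 1^Tx=(z+\nu_T)^Tx+(D_T-y)^Tb+(y-D_T)^Ta_T+(y-D_T)^Th .$$

We have $x\le\psi_x(z+\nu_T)$ because $J_T$ is empty, and $b\le\psi_b(D_T-y)$. By (5), the first two terms on the right are at least the costs of $x$ and of $b$. For $i\in I_T$, the inequality $D_T^{(i)}<\Delta^{(i)}$, (7), and (5) with $\alpha=\tau/E$ give

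$$(y^{(i)}-D_T^{(i)})\,\bar a^{(i)}-\varphi_{a,i}(\bar a^{(i)})\ge\frac{\tau E_i}{2E}.$$

Summing over $I_T$, we find

$$F(\ell(x))\ge\tau/4-2N\eta(17Q+Q^{14})\ge\tau/8 .$$

The bound on the mass was noted after (16).

*Number of stages.* Initially $G(y)=0$ and $E(y)\le N/\sigma\le Q^2$. By (20), the assumptions made at the start of the proof hold in each of the first $\lceil36\ln Q\rceil$ stages. By (21), after that many stages without an output we have $E\le1/Q\le\tau$, and the algorithm stops.

At the answer "no" we therefore have $E(y)+G(y)\le(36\ln Q+2)\tau\le\Gamma\tau$, and (6) applies. There are $O(\log Q)$ stages of $O(\log Q)$ rounds each. By Lemma 1 and (8), a round takes $O(\log^2Q)$ solves of precision $Q^{O(1)}$. ■

Apart from its solves, Algorithm 1 uses $m\log^{O(1)}Q$ operations. In the remaining proofs, $\ell^*=\ell(x^*)$ for a minimizer $x^*$ of $g$ on $S_N$.

*Proof of Theorem 2:* We have $W_e\le R^2$ and $H\le R^4$. So for large $c$ the costs are admissible and $\tau\ge1/Q$.

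Let $\mathcal N(v)$ be the sum of the $p$-norms of the two blocks of $v$. Every flow $\ell=(a,b,x)$ satisfies $g(x)\le\theta\,\mathcal N(W\ell)$, with equality if $\ell=\ell(x)$.

Assume (10). Then $\mathcal N(W\ell^*)\le1-6\delta$. Each block of $\pi_k$ lies in the dual unit ball, so $\pi_k^TW\ell^*\le1-6\delta$. The total penalty at $\ell^*$ is at most $\delta/2$. Hence $F(\ell^*)\ge5\delta>\Gamma\tau$ at every step. By Theorem 1, the algorithm does not fail.

Now consider any run that does not fail, and let $\Phi_k$ be the cost at step $k$. Theorem 1 gives

$$\sum_k\Phi_k(\ell_k)\le\mu(L_n)-n\tau/8\le\mu(L_n)-4\delta^{-1}\ln(2N). \tag{22}$$

In particular $\mu(L_n)>0$.

For $p=2$, use on each block the function $U(\zeta)=\max_{\|\pi\|_2\le1}(\zeta^T\pi-\|\pi\|_2^2/2)$. It satisfies $U(0)=0$ and $U(\zeta)\ge\|\zeta\|_2-1/2$. Its gradient is 1-Lipschitz and equals the price vector. So step $k$ increases the sum of $U$ over the two blocks by at most

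$$\delta\pi_k^TW\ell_k+\tfrac12\delta^2\|W\ell_k\|_2^2=\delta\,\Phi_k(\ell_k).$$

It follows that $\mathcal N(WL_n)\le\delta^{-1}+\sum_k\Phi_k(\ell_k)$.

For $p=\infty$, the bound $\Phi_k(\ell_k)\le\mu(\ell_k)\le H$ forces $W\ell_k\le2\cdot\mathbf 1$. On each block use $\frac2\delta\ln\sum_e\exp(\zeta^{(e)}/2)$. This quantity starts at no more than $\frac2\delta\ln(2N)$ and dominates the largest entry of $WL_k$ in the block. Since $\exp(s)\le1+(1+\delta)s$ for $0\le s\le\delta$, step $k$ increases its sum over the blocks by at most $(1+\delta)\pi_k^TW\ell_k$. It follows that

$$\mathcal N(WL_n)\le4\delta^{-1}\ln(2N)+(1+\delta)\sum_k\Phi_k(\ell_k).$$

In both cases (22) gives $\mathcal N(WL_n)\le(1+\delta)\mu(L_n)$. By homogeneity, the returned point has $g(x)\le(1+\delta)\theta$.

There are $O(\log R)$ tests, each with $O(\delta^{-2}\log^2R)$ calls of Algorithm 1. Theorem 1 and Section II-A give the stated costs. ■

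*Proof of Theorem 3:* Write $\Phi^0(\ell)=\sum_e\varphi_e^0(\ell^{(e)})$. By (12) and $\theta\ge1/R$, the slopes of $\varphi_e^0$ are at most $R^2$. So (13) gives $\gamma_k\le\gamma_{k+1}\le r^q\gamma_k$. Multiplication by $r$ moves a point at most to the next interval between knots. Hence $\varphi_e$ is convex, and

$$\varphi_e\ge\varphi_e^0,\qquad \varphi_e'(rs)\le r^q\varphi_e'(s)\quad(s\ge0). \tag{23}$$

For large $c$ the shifted costs are admissible and $\tau\in[1/Q,1]$. They are read from the tables of the $\varphi_e$ with an offset.

By (11), every flow $\ell=(a,b,x)$ satisfies

$$g(x)/\theta\le\rho+\Phi^0(\ell)\le\rho+\Phi(\ell).$$

So (14) implies that $\mu(L)>0$ and that the returned point has $g\le(1+\delta)\theta$. It remains to show that under (10) some pair returns a flow.

*A good pair.* Choose the two parameters in (11) for $Mx^*/\theta$ and $\varepsilon x^*/\theta$ so that each infimum is attained within $\delta/2$. Round them up to multiples of $\delta$. Since $\rho\,\omega(s/\rho)$ is nonincreasing in $\rho$, we obtain a pair with

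$$\rho+\Phi^0(\ell^*)\le g^*/\theta+3\delta\le1-3\delta. \tag{24}$$

In particular $\rho\le1$, so the algorithm tries this pair. Fix it.

*The effect of smoothing.* Let $s_0\le s\le1$ and $s\in[s_{k-1},s_k)$. By (13), $\gamma_k$ is the largest of the numbers $r^{-ql}(\varphi_e^0)'(s_{k+l})$, $0\le l\le\bar k+1-k$, where the derivative is replaced by $R^2$ in the last one.

If $r^{l+1}\le1+\delta$, then $k+l<\bar k$ and $s_{k+l}\le(1+\delta)s$, so the number is at most $(\varphi_e^0)'((1+\delta)s)$. Otherwise $r^l\ge1+\delta/3$, and the number is at most $R^2\exp(-q\delta/6)\le\delta/6$. Integration gives

$$\varphi_e(s)\le\varphi_e^0((1+\delta)s)+\delta s/6+R^2s_0,\qquad 0\le s\le1 .$$

Put $\ell^\circ=\ell^*/(1+\delta)$. Since $\|\ell^*\|_1\le3$ and $3NR^2s_0=\delta/2$, we get $\Phi(\ell^\circ)\le\Phi^0(\ell^*)+\delta$. With (24) and $\mu(\ell^\circ)\ge1-\delta$, this gives

$$F(\ell^\circ)\ge\rho+\delta. \tag{25}$$

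*Progress.* We claim that if $F(L)\ge0$ and (14) is false, then the update increases $F(L)$ by at least $\kappa$. Under these assumptions $0\le F(L)<\rho-\delta\mu(L)$. Hence

$$F(L)<\rho\le1,\qquad \mu(L)\le1/\delta. \tag{26}$$

Suppose that neither $rL$ nor $L/r$ gains $\kappa$, and put $Z=F(L)-F(L/r)$. Then $Z>-\kappa$. By (23),

$$\Phi(rL)-\Phi(L)\le r^{q+1}\big(\Phi(L)-\Phi(L/r)\big)=r^q\beta\mu(L)-r^{q+1}Z .$$

Therefore

$$\kappa>F(rL)-F(L)\ge r^{q+1}Z-(r^q-1)\beta\mu(L).$$

By (26), $(r^q-1)\beta\mu(L)\le2q\beta^2/\delta=\kappa$. So $Z<2\kappa$.

The objective passed to Algorithm 1 is $\ell\mapsto F(L/r+\ell)-F(L/r)$. Consider the flow $(\beta/r)\ell^\circ\le\mathbf 1$. Since $1/r+\beta/r=1$, concavity of $F$ together with (25) and (26) gives

$$F\big(L/r+(\beta/r)\ell^\circ\big)\ge F(L)+\beta\delta/2=F(L)+30\Gamma\kappa .$$

The objective at this flow is thus at least $30\Gamma\kappa+Z>\Gamma\tau$. By Theorem 1, Algorithm 1 outputs a flow $\ell$ with

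$$F(L/r+\ell)\ge F(L/r)+3\kappa>F(L)+\kappa .$$

This proves the claim. Since $F(0)=0$, and $F(L)<1$ as long as (14) is false, condition (14) holds after at most $\lceil1/\kappa\rceil$ updates.

*Cost.* There are $O(\log R)$ tests and at most $\delta^{-2}$ pairs in each. A pair takes $O(1/\kappa)=O(\delta^{-4}\log^3R)$ calls of Algorithm 1. Its tables take $O(N\bar k)=O(N\delta^{-3}\log^3R)$ operations. Theorem 1 and Section II-A complete the proof. ■

## VI. CONCLUSIONS AND FUTURE WORKS

### A. Conclusions

At any fixed relative accuracy of the objective, robust PageRank reduces to polylogarithmically many linear systems of PageRank type. It can therefore be approximated in nearly linear expected time in real arithmetic, with polylogarithmic dependence on the uncertainty level and the scaling of the norms. This holds for the Euclidean problem, for its maximum norm version proposed in [17], and for the other convex models of [7].

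### B. Future Works

The results are theoretical. The powers of the logarithms are large, and we have made no numerical experiments. The analysis allows for the inexact solves (2), but not for rounding in the remaining arithmetic.

The exponents of $1/\delta$ have not been optimized. For general Orlicz norms, the second example indicates that a polylogarithmic dependence on $1/\delta$ would be hard to obtain. That example does not apply to the unweighted Euclidean problem, and we do not know whether this problem can be solved to high accuracy in nearly linear time.

## REFERENCES

[1] D. Adil, R. Kyng, R. Peng and S. Sachdeva, Iterative refinement for $\ell_p$-norm regression, *in Proc. SODA*, 2019, arXiv:1901.06764.

[2] A. Ahmadinejad, A. Jambulapati, A. Saberi and A. Sidford, Perron-Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications, *in Proc. SODA*, 2019, arXiv:1810.02348.

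[3] L. Chen, R. Peng and D. Wang, $\ell_2$-norm flow diffusion in near-linear time, *in Proc. FOCS*, 2021, arXiv:2105.14629.

[4] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao and A. Sidford, Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations, *in Proc. FOCS*, 2018, arXiv:1811.10722.

[5] R. W. Cottle and A. F. Veinott, Jr., Polyhedral sets having a least element, *Math. Program.*, vol. 3, 1972, pp. 238–249.

[6] J. Diakonikolas, C. Li, S. Padmanabhan and C. Song, A fast scale-invariant algorithm for non-negative least squares with non-negative data, *in Proc. NeurIPS*, 2022, arXiv:2203.03808.

[7] A. Juditsky and B. Polyak, Robust eigenvector of a stochastic matrix with application to PageRank, *in 51st IEEE Conference on Decision and Control*, 2012, pp. 3171–3176.

[8] I. Karmarkar, L. O'Carroll and A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347, 2026.

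[9] L. Levine and Y. Peres, Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile, *Potential Analysis*, vol. 30, 2009, pp. 1–27.

[10] L. Lovász and P. Winkler, Efficient stopping rules for Markov chains, *in Proc. STOC*, 1995, pp. 76–82.

[11] M. Luby and N. Nisan, A parallel approximation algorithm for positive linear programming, *in Proc. STOC*, 1993, pp. 448–457.

[12] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.*, vol. 15, 2004, pp. 229–251.

[13] Yu. Nesterov, Smooth minimization of non-smooth functions, *Math. Program.*, vol. 103, 2005, pp. 127–152.

[14] Yu. Nesterov, Primal-dual subgradient methods for convex problems, *Math. Program.*, vol. 120, 2009, pp. 221–259.

[15] S. A. Plotkin, D. B. Shmoys and É. Tardos, Fast approximation algorithms for fractional packing and covering problems, *Math. Oper. Res.*, vol. 20, 1995, pp. 257–301.

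[16] A. Timonina-Farkas and R. W. Seifert, Information retrieval under network uncertainty: robust Internet ranking, *Operations Research*, doi:10.1287/opre.2022.2298.

[17] A. Tremba and A. Nazin, Extension of a saddle point mirror descent algorithm with application to robust PageRank, *in 52nd IEEE Conference on Decision and Control*, Florence, Italy, 2013.

[18] A. Vladu, Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices, arXiv:2504.20619, 2025.

[19] N. E. Young, Sequential and parallel algorithms for mixed packing and covering, *in Proc. FOCS*, 2001, pp. 538–546.
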